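# How Synthetic Outliers Make Polytopes Learnable from One Class: Volume Optimality for Arbitrary Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A one-class learner sees only normal data and must return a small region containing nearly all of it. For arbitrary high-dimensional distributions, efficient learners with volume guarantees are known against balls and ellipsoids. This paper gives a quasi-polynomial learner against polytopes. From samples of any distribution on $\mathbb R^d$, it finds a convex set of probability at least $1-\gamma$ whose volume is at most $1+\varepsilon$ times that of every $m$-facet polytope containing the support. It runs in time $\exp(O(\log^{14}(dm/\varepsilon)))\cdot\mathrm{poly}(1/\gamma)$ and needs no assumption on margins, tails, conditioning or facet directions. The algorithm trains linear matrix inequalities to accept the data and reject synthetic Gaussian points. When this stops making progress, the accepted Gaussian points reveal the direction of a missing facet. We also treat log-concave outlier distributions, and we compete with spectrahedra within a factor $1+\varepsilon$ per dimension.

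## 1 Introduction

Anomaly detectors are usually trained without examples of anomalies. A standard objective is therefore to accept almost all normal data while accepting as little of the space as possible (Schölkopf et al., 2001; Scott & Nowak, 2006). No sample of moderate size reveals the smallest such region, so the learner is compared with the best member of a fixed class. Its own output may lie outside that class, provided membership in it can be tested efficiently.

**Definition 1.1** (Gao et al., 2025a, full-coverage case). A learner *competes with a class $\mathcal K$ within a factor $\Gamma$* if, for every distribution $\mathcal D$ and every $\gamma>0$, it returns with probability at least $0.9$ a set $S$ such that
$$\mathcal D(S)\ge1-\gamma,\qquad \mathrm{vol}(S)\le\Gamma\,\mathrm{vol}(K)\ \text{ for all }K\in\mathcal K\text{ with }\mathcal D(K)=1 .$$

Gao et al. also allow comparators of smaller coverage, and obtain the following.

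**Theorem 1.2** (Gao et al., 2025a,b, informal). *For fixed coverage and slack, a polynomial-time learner competes with balls within $\exp(d^{1/2+o(1)})$. Another competes with ellipsoids of condition number $\beta$ within $(4\beta)^{O(\eta d)}$, while multiplying the miscoverage by $O(1/\eta)$.*

Polytopes are difficult even at full coverage. The smallest enclosing ellipsoid loses a factor $d^{\Omega(d)}$ against a simplex. The convex hull of the sample loses no volume, but may need exponentially many points before it covers fresh data. If $\mathcal D$ happens to be uniform on the polytope, then competing within $1+\varepsilon$ means reconstructing it. This special case goes back to Frieze et al. (1996), and Goyal & Rademacher (2009) posed its efficient solution as an open problem. We study the distribution-free question.

> *Can a learner match the volume of the best enclosing polytope with polynomially many unknown facets, for every data distribution, in far less than exponential time?*

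We show that quasi-polynomial time suffices. We know of no earlier algorithm for this task with running time $\exp(d^{o(1)})$. We do not reach polynomial time, and our comparators must have essentially full coverage.

Our **main contributions** are these. **(1)** We compete with all $m$-facet polytopes within $1+\varepsilon$, for arbitrary distributions (Theorem 3.2). **(2)** We prove the analogous result when volume is replaced by an unknown log-concave outlier distribution (Theorem 3.4). **(3)** We compete with spectrahedra, including intersections of ellipsoids, within $2(1+\varepsilon)^d$ (Theorem 3.5).

## 2 Notations and preliminaries

**Notations.** Throughout, $d\ge2$, logarithms are natural, and $C$ denotes universal constants that may change from line to line. Halfspaces are closed. An *$m$-facet polytope* is an intersection of at most $m$ halfspaces. We write $G$ for a standard Gaussian vector, $g$ for its law, $\mathbb B$ for the unit ball, and $\mu|_W$ for $\mu$ conditioned on $W$. Log-concave distributions are assumed to have densities. A *gauge* is a finite, nonnegative, convex, positively homogeneous function.

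**The hypothesis space.**

**Definition 2.1** (Spectrahedron). A *pencil of order $q$* is a map $L(x)=L_0+\sum_{i=1}^dx_iL_i$ with symmetric $q\times q$ coefficients. Its norm is $\|L\|=(\sum_{i=0}^d\|L_i\|_F^2)^{1/2}$. The convex set $\{x:L(x)\succeq0\}$ is a *spectrahedron of order $q$*.

Halfspaces have order $1$, ellipsoids have order $d+1$, and orders add under intersection.

**Definition 2.2** (Rounded distribution). A distribution is *rounded* if its mean has norm at most $10^{-3}$ and its covariance has all eigenvalues in $[1-10^{-3},1+10^{-3}]$.

**Known results.** We use the following facts.

- **(F1)** (See Lovász & Vempala, 2007.) Log-concavity is preserved by marginals, invertible affine maps, and conditioning on convex sets of positive mass. A real log-concave $Y$ with mean $0$ and variance $1$ has density at most $1$, and satisfies $\Pr(Y\ge0)\ge1/e$ and $\Pr(|Y|>t)\le e^{1-t}$. Hence $\mathbb E|Y-c|\ge1/4$ for every $c$. Also, under a rounded log-concave law, a halfspace with the origin on its boundary has mass in $[1/3,2/3]$.
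- **(F2)** (Klartag, 2023.) If $Z$ is isotropic log-concave and $f$ is $1$-Lipschitz, then $\mathrm{Var}f(Z)\le C\log d$.
- **(F3)** (Bizeul & Klartag, 2025, Theorem 1.5 and Corollary 1.6; the upper bound is due to Eldan and Lehec.) For isotropic log-concave $Z$ and every gauge $N$,
$$(C\log d)^{-1}\,\mathbb EN(G)\le\mathbb EN(Z)\le C\log d\cdot\mathbb EN(G).$$
- **(F4)** (Khachiyan, 1996; Lovász & Vempala, 2007.) For a finite set $X$ that affinely spans $\mathbb R^d$, coordinates with $\mathbb B\subseteq\mathrm{conv}X\subseteq2d\,\mathbb B$ can be found in polynomial time. A convex body between these two balls, given by a membership test, can be sampled within total variation $\zeta$ of uniform in $\mathrm{poly}(d,1/\zeta)$ steps.
- **(F5)** (Goldberg & Jerrum, 1995; Blumer et al., 1989.) A class defined by $q$ polynomial inequalities of degree at most $q$ in $p$ parameters has VC dimension $V=O(p\log(2q))$. Given $CV\gamma^{-1}\log(2/\gamma)$ samples, with probability at least $0.99$ every member containing the sample has mass at least $1-\gamma$.

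Running times count arithmetic operations and suppress a factor polynomial in the bit length of the sample.

## 3 Theoretical results

### 3.1 Competing with polytopes in volume

**Finding one convex cut.** The central lemma concerns an arbitrary finite set and an unrelated log-concave measure.

**Lemma 3.1.** *Let $\delta\in(0,1/10]$, $\zeta\in(0,1/2)$ and $Q=\exp(C\log^{14}(d/\delta))$. Given a finite $X\subset\mathbb R^d$ and samples from a log-concave $\mu$, the procedure CUT runs in time $\mathrm{poly}(|X|,Q,1/\zeta)$. With probability at least $1-2\zeta$, one of the following happens.*

1. *It returns a spectrahedron $E\supseteq X$ of order at most $Q$ with $\mu(E)\le1-\delta^C$.*
2. *It returns "none", and every halfspace $H\supseteq X$ has $\mu(H)\ge1-\delta$.*

Because $E$ is convex, the lemma can be applied again to $\mu|_E$. Because its order does not depend on $|X|$, the resulting set generalizes.

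**Theorem 3.2** (Volume optimality). *Let $\varepsilon,\gamma\in(0,1)$ and $m\ge1$. There is an algorithm with time and sample complexity*
$$\exp\big(O(\log^{14}(dm/\varepsilon))\big)\cdot\mathrm{poly}(1/\gamma)$$
*that, for any distribution $\mathcal D$ on $\mathbb R^d$, returns a spectrahedron $S$ with the following guarantee. With probability at least $0.9$, we have $\mathcal D(S)\ge1-\gamma$, and every $m$-facet polytope $K$ with $\mathcal D(K)=1$ satisfies*
$$\mathrm{vol}(S\setminus K)\le\varepsilon\,\mathrm{vol}(K).$$
*In particular, $\mathrm{vol}(S)\le(1+\varepsilon)\mathrm{vol}(K)$.*

**Reconstruction from biased samples.** Taking $\gamma=\kappa\varepsilon$ gives the following.

**Corollary 3.3.** *Let $K$ be a bounded, full-dimensional $m$-facet polytope. Suppose a $\kappa$ fraction of $\mathcal D$ is uniform on $K$ and the rest is placed arbitrarily in $K$. Then one can find $S$ with $\mathrm{vol}(S\triangle K)\le2\varepsilon\,\mathrm{vol}(K)$ in time $\exp(O(\log^{14}(dm/\varepsilon)))\cdot\mathrm{poly}(1/\kappa)$.*

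### 3.2 Other outlier measures and other comparators

**Theorem 3.4** (Log-concave outliers). *Suppose we have samples from an arbitrary $\mathcal D$ and from an unknown log-concave $\mu$. Within the complexity of Theorem 3.2, one can find a spectrahedron $S$ such that, with probability at least $0.9$, we have $\mathcal D(S)\ge1-\gamma$ and $\mu(S\setminus K)\le\varepsilon$ for every $m$-facet polytope $K$ with $\mathcal D(K)=1$.*

**Theorem 3.5** (Spectrahedra). *For $\varepsilon\in(0,1)$, a learner running in time $\exp(O(\varepsilon^{-1}\log^5(dm/\varepsilon)))\cdot\mathrm{poly}(1/\gamma)$ competes with spectrahedra of order $m$ within $2(1+\varepsilon)^d$.*

The proofs are in Appendices A–C.

## 4 Perspective of training against synthetic outliers

**Why a scalar score is not enough.** Suppose the data satisfy $a\cdot x\le R$. One could try to fit a convex polynomial that is small on the data and large beyond this hyperplane. But $a\cdot x$ may be extremely negative on arbitrary data, and a high-degree polynomial in $a\cdot x$ is then huge.

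We instead keep the constraint linear in the real point and place the polynomial weight on the synthetic point. Let $\phi(z)=(1,z)^{\otimes k}$, and let $\lambda$ be the law of the synthetic points. Consider the semidefinite program
$$\text{minimize }\ \mathbb E_{z\sim\lambda}\,\phi(z)^\top L(z)\phi(z)\quad\text{subject to }\ L(x)\succeq0\ \ (x\in X),\quad\|L\|\le1.\tag{1}$$
For every vector $p$, a positive multiple of $L(x)=(R-a\cdot x)pp^\top$ is feasible, whatever the tails of the data. Any solution with negative value defines a convex set that accepts all the data and rejects some synthetic points.

**Why Gaussian outliers suffice.** We apply (1) repeatedly to a narrow Gaussian placed at the mean of $\mu$. If a fifth of the Gaussian is rejected, (F3) implies that a tenth of $\mu$ is rejected too. Otherwise the accepted Gaussian points have almost no tail in direction $a$. A randomized averaging step then recovers $a$ approximately, with inverse quasi-polynomial probability. We keep the half of $\mu$ on that side and start again. After $O(\log(1/\delta))$ correct guesses, a cut must appear.

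## 5 CARVE

We call the algorithm CARVE, for **C**onvex **A**cceptance **R**egions from **V**irtual **E**xamples. With $\sigma=C\log^{3/2}d\ge1$ from Lemma A.4, set
$$J=\lceil3\log(2/\delta)\rceil+2,\qquad\rho=\frac1{40\log(2eJ/\delta)},\qquad R=2\sigma\log(2e/\delta),$$
$$s=16R/\rho^2,\qquad k=\lceil(22s^2/R)^2\rceil,\qquad\tau=1/(2R\,9^k).$$

**TEST$(X,\lambda)$.**

1. Estimate the coefficient vector of the objective of (1) within $\tau/8$ in Euclidean norm.
2. Find a feasible $L$ within $\tau/8$ of optimal for the estimated objective.
3. If its estimated value is at most $-\tau/2$, return $\{L\succeq0\}$. Otherwise return "pass".

**ENVELOPE$(X)$.**

1. If $0\notin\mathrm{conv}X$, return a halfspace containing $X$ with $0$ on its boundary, marked *small*. Otherwise set $E=\mathbb R^d$.
2. Estimate $g(E)$ within $0.02$. If the estimate is below $0.78$, return $E$, marked *small*.
3. Run TEST$(X,g|_E)$. If it passes, return $E$, marked *tight*. Otherwise intersect $E$ with its output and go to step 2.

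**CUT$(X,\mu)$.** Run $\lceil(2e^{2s^2})^J\log(1/\zeta)\rceil$ independent trials, and return "none" if no trial returns a set. A trial starts with $W_0=\mathbb R^d$ and does the following for $j=0,\dots,J-1$.

1. Pass to affine coordinates $z$ in which $\mu|_{W_j}$ is rounded.
2. Let $E=\text{ENVELOPE}(\sigma X)$. If $E$ is small, return $\sigma^{-1}E$.
3. Draw $y\sim g$ and $\lceil Cde^{2s^2}\rceil$ independent copies of $G$. Let $\hat v$ be the average of the copies with $(y+G)/\sqrt2\in E$, and put $u=-\hat v/s$. If this is undefined or zero, let $u$ be any unit vector.
4. Set $W_{j+1}=W_j\cap\{u\cdot z\ge0\}$.

**CARVE.**

1. Draw a sample $X$ from $\mathcal D$. If it lies in a hyperplane, return that hyperplane.
2. Choose coordinates with $\mathbb B\subseteq\mathrm{conv}X\subseteq2d\,\mathbb B$, and set $S=2d\,\mathbb B$.
3. Run CUT with $\mu$ uniform on $S$ and $\delta=\varepsilon/(10m)$. If it returns "none", output $S$. Otherwise intersect $S$ with the returned set and repeat.

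## 6 Related works

**Learning polytopes.** Polynomial-time reconstruction from uniform samples is known for parallelepipeds (Frieze et al., 1996) and simplices (Anderson et al., 2013). With labels, Klivans et al. (2008) learn intersections of halfspaces under the Gaussian, and Vempala (2010) treats a constant number of halfspaces under log-concave laws. For polynomially many halfspaces with an inverse-polynomial margin, Patel & Vempala (2026) achieve time $\exp(\widetilde O(\sqrt d))$.

Closest to Theorem 3.4 are the one-sided learners of Diakonikolas et al. (2024, 2026). They require a Gaussian marginal or reference, and in that setting their dependence on $d$ is better than ours. Our volume argument needs both a general log-concave reference and a convex output, because each output defines the next reference.

**Techniques.** Treating anomaly detection as classification against a reference measure is due to Steinwart et al. (2005). Sampling from the current hypothesis in order to shrink it appears in Bertsimas & Vempala (2004) and in the densifiers of De et al. (2015). Program (1) combines localizing matrices (Lasserre, 2011) with matrix relaxations of containment (Ben-Tal & Nemirovski, 2002; Helton et al., 2013). Guessing a direction and restricting the distribution to one side is used by Diakonikolas et al. (2024). Our main geometric input is the comparison theorem of Bizeul & Klartag (2025).

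## 7 Conclusion

For any data distribution, one convex set computable in quasi-polynomial time covers almost all the data and lies almost entirely inside every enclosing polytope with few facets. Log-concavity is needed only for the outliers, and in the volume problem the learner generates those itself.

## A Proof and remarks of Lemma 3.1

**Convention on estimates.** Rounding, estimating $g(E)$ and estimating the objective of (1) all use empirical averages. By (F1) and Chebyshev's inequality, each can be made to fail with probability at most $\zeta'$ at an extra cost $\mathrm{poly}(1/\zeta')$. The same holds for rejection sampling with a time limit. We cap each loop at the bound proved below, so the number of estimates does not depend on $\zeta'$. We therefore analyze the procedure with all these estimates accurate, and charge a total probability $\zeta$ for the difference. The vector $\hat v$ is not covered by this convention.

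We need four lemmas.

**Lemma A.1.** *Let $k\ge1$ and $\tau\in(0,1)$ be arbitrary, and let $\lambda$ be log-concave with $\mathbb E_\lambda|z|^2\le2d$. TEST runs in time $\mathrm{poly}(|X|,(dk)^k,1/\tau)$. If it returns a set, that set contains $X$, has order $(d+1)^k$, and has $\lambda$-mass at most $1-\tau^2(dk)^{-Ck}$. If it passes, then*
$$\mathbb E_\lambda\,\mathrm{Tr}\big[A(z)\,h(A(z))^2\big]\ \ge\ -\tau\,q\,\|A\|\Big(\sum_j|h_j|\,\|A\|^j\Big)^2\tag{2}$$
*for every pencil $A$ of any order $q$ that is positive semidefinite on $X$, and every polynomial $h(y)=\sum_{j\le k}h_jy^j$.*

*Proof.* For $\|L\|\le1$ we have $|\phi(z)^\top L(z)\phi(z)|\le(1+|z|^2)^{k+1/2}$. The tail bound in (F1), applied to each coordinate, gives
$$\mathbb E(1+|z|^2)^{2k+1}\le(dk)^{Ck}.$$
This bounds the cost of estimating the objective. A small constant multiple of the identity is strictly feasible, so the ellipsoid method finds a feasible, nearly optimal pencil in the stated time.

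If a set is returned, the true value of $L$ is at most $-\tau/4$. The integrand is nonnegative wherever $L(z)\succeq0$. By Cauchy–Schwarz,
$$\tau^2/16\le(dk)^{Ck}\,\lambda(L\not\succeq0).$$

If the test passes, the true optimum is at least $-\tau$. By scaling, $\mathbb E\,\phi^\top L\phi\ge-\tau\|L\|$ for every pencil $L$ of order $(d+1)^k$ that is positive semidefinite on $X$.

Fix a unit vector $e\in\mathbb R^q$. In the features $(1,z)^{\otimes j}$, the coefficients of $A(z)^je$ are the vectors $A_{i_1}\cdots A_{i_j}e$. Their squared norms sum to at most $\|A\|^{2j}$. Hence $h(A(z))e=V\phi(z)$ for a matrix $V$ with $\|V\|_F\le\sum_j|h_j|\|A\|^j$. The pencil $L=V^\top AV$ is positive semidefinite on $X$, and $\|L\|\le\|V\|_F^2\|A\|$. Apply the previous inequality to $L$ and sum over an orthonormal basis of vectors $e$. ∎

**Lemma A.2.** *ENVELOPE runs in time $\mathrm{poly}(|X|,(dk)^k)$ and returns a spectrahedron $E\supseteq X$ of order at most $(dk)^{Ck}$. If $E$ is small, then $g(E)\le0.8$. If $E$ is tight, then $g(E)\ge3/4$, and every unit vector $a$ with $\max_{x\in X}a\cdot x\le R$ satisfies*
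$$g(E\cap\{a\cdot z>2R\})\le e^{-10s^2}.\tag{3}$$

*Proof.* TEST is called only when $g(E)\ge3/4$. Then $g|_E$ is log-concave, has second moment at most $2d$, and can be sampled by rejection. Since $R\le\sqrt k$, each cut multiplies $g(E)$ by at most $1-(dk)^{-Ck}$. So there are at most $(dk)^{Ck}$ cuts. Only (3) remains to be proved.

Put $B=\sqrt{2k}$ and $t=a\cdot G$. Apply (2) with $A(z)=R-a\cdot z$ and $h(y)=(1-y/(R+B))^k$. Here $\|A\|\le2R$ and $\sum_j|h_j|\|A\|^j\le3^k$, so the right side of (2) is at least $-1$. Writing $w(t)=((t+B)/(R+B))^{2k}$, we obtain
$$\mathbb E\big[(t-R)_+\,w(t)\,\mathbf 1_E(G)\big]\le1+\mathbb E\big[(R-t)_+\,w(t)\big].\tag{4}$$

For $t\le R$ we have $w(t)\le1+(t/B)^{2k}$. Also $\mathbb Et^{4k}=(4k-1)!!\le(2k)^{2k}=B^{4k}$. By Cauchy–Schwarz, the right side of (4) is at most $1+2(R+1)\le5R$.

For $t>2R$, using $R+B\le2.5\sqrt k$,
$$(t-R)\,w(t)\ge R\Big(1+\frac R{2.5\sqrt k}\Big)^{2k}\ge R\,e^{R\sqrt k/2}.$$
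The left side of (3) is therefore at most $5e^{-R\sqrt k/2}\le5e^{-11s^2}\le e^{-10s^2}$. ∎

**Lemma A.3.** *Suppose $g(E)\ge3/4$ and a unit vector $a$ satisfies (3). Then step 3 of CUT gives $|u-a|\le\rho$ with probability at least $e^{-2s^2}/2$.*

*Proof.* Note that $s\ge10R\ge10$. If $g(U)\ge1/3$ and $e$ is a unit vector, then $U\cap\{e\cdot z\ge-1\}$ has Gaussian mass at least $1/6$. Hence
$$g(U-se)=\mathbb E\big[\mathbf 1_U(G)\exp(s\,e\cdot G-s^2/2)\big]\ge\tfrac16\exp(-s^2/2-s)\ge\exp(-s^2).\tag{5}$$

For $y\in\mathbb R^d$, let $\mathcal E_y$ be the event $y+G\in\sqrt2E$, and define
$$F(y)=\Pr(\mathcal E_y),\qquad v(y)=\mathbb E[G\mid\mathcal E_y],\qquad F_{\rm bad}(y)=\Pr\big(\mathcal E_y,\ a\cdot(y+G)>3R\big).$$
For $y\sim g$, the vector $(y+G)/\sqrt2$ is standard Gaussian. Thus $\mathbb EF(y)\ge3/4$ and $\mathbb EF_{\rm bad}(y)\le e^{-10s^2}$.

**First**, we find many good values of $y$. By Markov's inequality, $g(F\ge1/2)\ge1/2$. So $U=\{y:F(y)\ge1/2,\ a\cdot y\ge-1\}$ has mass at least $1/3$, and (5) gives $g(U+sa)\ge e^{-s^2}$. Again by Markov's inequality, $F_{\rm bad}\le e^{-6s^2}$ outside a set of mass $e^{-4s^2}$. So with probability at least $e^{-2s^2}$, we have both $y\in U+sa$ and $F_{\rm bad}(y)\le e^{-6s^2}$. Fix such a $y$ and write $v=v(y)$.

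**Second**, we bound the length of $v$. Since $F(y)=g(\sqrt2E-y)$ and $F(y-sa)\ge1/2$, inequality (5) gives $F(y)\ge e^{-s^2/2-s}/6\ge e^{-s^2}$. By Jensen's inequality,
$$e^{|v|^2}\le\mathbb E[e^{v\cdot G}\mid\mathcal E_y]\le e^{|v|^2/2}/F(y).$$
Thus $|v|^2\le2\log(1/F(y))\le s^2+3s$.

**Third**, we bound its component along $a$. Let $r=s-3R-1$. Since $a\cdot y\ge s-1$, we have $a\cdot G+r\le0$ whenever $a\cdot(y+G)\le3R$. By Cauchy–Schwarz,
$$a\cdot v+r\le\frac{\sqrt{1+r^2}\,\sqrt{F_{\rm bad}(y)}}{F(y)}\le(s+1)e^{-2s^2}\le1.$$
So $a\cdot v\le-s+5R$, and
$$|v+sa|^2\le(s^2+3s)+2s(-s+5R)+s^2\le13Rs.$$

Finally, $\mathbb E[|G|^2\mid\mathcal E_y]\le de^{s^2}$. With probability at least $3/4$, at least $4de^{s^2}$ copies of $G$ are accepted. Given this, $|\hat v-v|\le1$ with probability at least $3/4$. In that case
$$|u-a|\le(\sqrt{13Rs}+1)/s\le4\sqrt{R/s}=\rho.\qquad∎$$

**Lemma A.4.** *There is $\sigma=C\log^{3/2}d\ge1$ with the following property. If $\lambda$ is rounded and log-concave, and $E$ is closed and convex with $\lambda(E)\ge0.9$, then $g(\sigma E)\ge0.9$.*

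*Proof.* By (F1), every unit vector $w$ has $\lambda(w\cdot z>1/10)\ge1/e-0.11>0.1$. By separation, $E\supseteq\mathbb B/10$. The Minkowski functional $N$ of $E$ is therefore a $10$-Lipschitz gauge.

Let $Z\sim\lambda$ have mean $\bar z$ and covariance $\Sigma$. Since $\Pr(N(Z)\le1)\ge0.9$, (F2) and Chebyshev's inequality give $\mathbb EN(Z)\le C\sqrt{\log d}$. The same bound then holds for $\mathbb EN(Z-\bar z)$. By (F3), applied to $N\circ\Sigma^{1/2}$,
$$\mathbb EN(\Sigma^{1/2}G)\le C\log^{3/2}d.$$
The vector $\Sigma^{1/2}G$ is distributed as $G/2$ plus an independent centered Gaussian. Jensen's inequality gives $\mathbb EN(G)\le C\log^{3/2}d$, and Markov's inequality finishes the proof. ∎

**Proof of Lemma 3.1.** Each step keeps between $1/3$ and $2/3$ of the current mass, so
$$3^{-j}\le\mu(W_j)\le(2/3)^j.\tag{6}$$

**First, every returned set is a valid cut.** It contains all of $X$, including the points outside $W_j$. A small envelope has $g(E)\le0.8$. By Lemma A.4, $\sigma^{-1}E$ then misses at least a tenth of $\mu|_{W_j}$. By (6), it misses at least $3^{-J}/10\ge\delta^C$ of $\mu$.

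**Second, a cut is found if a good halfspace exists.** Fix $H\supseteq X$ with $\mu(H)<1-\delta$. Consider the invariant
$$\mu(W_j\setminus H)\ge\delta\Big(1-\frac j{2J}\Big),\tag{7}$$
which holds at $j=0$. If it holds at some $j\le J$, then (6) gives $(2/3)^j\ge\delta/2$, and so $j\le J-2$.

Suppose (7) holds at step $j$. In the coordinates of that step, write $\lambda=\mu|_{W_j}$ and $H=\{a\cdot z\le b\}$ with $|a|=1$. Since $\lambda(a\cdot z>b)\ge\delta/2$, (F1) gives $b\le2\log(2e/\delta)$. Hence $a\cdot x\le R$ on $\sigma X$.

If the envelope is small, the trial succeeds. If it is tight, Lemmas A.2 and A.3 give $|u-a|\le\rho$ with conditional probability at least $e^{-2s^2}/2$. Suppose this happens. Note that $\rho\le1/250$.

*Case $b\ge1/20$.* Any point of $W_j\setminus H$ discarded in step 4 has $(a-u)\cdot z>1/20$. By (F1), such points have mass at most $\exp(1-1/(40\rho))=\delta/(2J)$. So (7) holds at $j+1$.

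*Case $b<1/20$.* By (F1),
$$\mathbb E_\lambda(u\cdot z)_+=\tfrac12\big(\mathbb E|u\cdot z|+\mathbb E\,u\cdot z\big)\ge0.124|u|.$$
The event $u\cdot z\ge0$ has probability in $[1/3,2/3]$. Conditioned on it, $u\cdot z$ has mean at least $0.186|u|$. By Cauchy–Schwarz, $(a-u)\cdot z$ has conditional mean at least $-2\rho$. So under $\mu|_{W_{j+1}}$, the function $a\cdot z$ has mean at least $0.17$ and standard deviation at most $2$. At the origin of the next rounded coordinates, its value is at least $0.16>b$. That origin lies outside $H\supseteq\mathrm{conv}X$. Therefore step $j+1\le J-1$ returns a cut.

The first case cannot persist, since (7) forces $j\le J-2$. So a trial succeeds with probability at least $(e^{-2s^2}/2)^J$, and all trials fail with probability at most $\zeta$.

**Third, we bound the cost.** With $\ell=\log(d/\delta)$,
$$J,\ 1/\rho=O(\ell),\qquad R=O(\ell^{5/2}),\qquad s=O(\ell^{9/2}),\qquad k=O(R^2/\rho^8)=O(\ell^{13}).$$
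Thus $(dk)^{Ck}=\exp(O(\ell^{14}))$, and there are $\exp(O(\ell^{10}))\log(1/\zeta)$ trials. By (6), rejection sampling from any $W_j$ costs a factor $\delta^{-C}$. ∎

**Remark A.5.** The proof uses only the linear inequalities $a\cdot x\le b$ on $X$. Every tail bound is applied to $\mu$, to its restrictions, or to the Gaussian. This is why $\mathcal D$ may be arbitrary.

## B Proof and remarks of Theorem 3.2 and Theorem 3.4

**Proof of Theorem 3.2.** If $X$ lies in a hyperplane, the output has volume zero and order $2$. Otherwise $\mathbb B\subseteq\mathrm{conv}X\subseteq S\subseteq2d\,\mathbb B$ throughout. Each cut multiplies the volume by at most $1-\delta^C$, so there are at most
$$T=\lceil\delta^{-C}d\log(2d)\rceil$$
cuts. Take $\zeta=1/(100(T+1))$ in Lemma 3.1. Supply its samples by (F4), with total variation error at most $0.01$ over the whole run. All calls are then correct with probability at least $0.97$.

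**First, volume.** Let $K\supseteq X$ be an $m$-facet polytope. The last call returned "none", so a union bound over the facets gives
$$\mathrm{vol}(S\setminus K)\le m\delta\,\mathrm{vol}(S)=\tfrac\varepsilon{10}\mathrm{vol}(S).$$
Hence $\mathrm{vol}(S\setminus K)\le\varepsilon\,\mathrm{vol}(S\cap K)$. Almost surely $X\subseteq\mathrm{supp}\,\mathcal D$, and every closed set of full mass contains the support. So the bound holds for all comparators at once.

**Second, coverage.** The output contains $X$ and has order at most $q=d+1+TQ$, independently of $|X|$. A symmetric matrix is positive semidefinite exactly when all elementary symmetric functions of its eigenvalues are nonnegative. These are polynomials in its entries of degree at most $q$. So by (F5), spectrahedra of order at most $q$ have VC dimension $O(dq^2\log q)$. Taking
$$|X|=\lceil Cdq^2\log q\cdot\gamma^{-1}\log(2/\gamma)\rceil$$
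gives $\mathcal D(S)\ge1-\gamma$, except with further probability $0.01$. The total time is $\mathrm{poly}(Q,1/\gamma)$. ∎

**Proof of Theorem 3.4.** Keep $\delta=\varepsilon/(10m)$ and start from $S=\mathbb R^d$. In each round, estimate $\mu(S)$ within $\delta/4$, with total failure probability at most $0.01$.

If the estimate is at most $3\delta/4$, stop. In this case $\mu(S)\le\delta$. Otherwise $\mu(S)\ge\delta/2$, and we run CUT on the log-concave measure $\mu|_S$, using rejection sampling. We intersect $S$ with the output, or stop on "none".

There are at most $\delta^{-C}\log(2/\delta)+1$ cuts. Under either stopping rule, $\mu(S\setminus H)\le\delta$ for every halfspace $H\supseteq X$. The union bound over facets and the coverage argument are unchanged. ∎

**Remark B.1.** Apply Theorem 3.4 to labeled data, with $\mu$ the marginal and $\mathcal D$ the positive class. This gives one-sided (reliable) agnostic learning of intersections of halfspaces under any log-concave marginal. For one halfspace under the Gaussian, statistical query algorithms already need complexity $d^{\Omega(\log(1/\varepsilon))}$ (Diakonikolas et al., 2024). So no such algorithm achieves Theorem 3.4 in polynomial time.

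## C Proof of Theorem 3.5

Let $C_1$ and then $C_2$ be sufficiently large constants, and redefine
$$t=\frac\varepsilon{20C_1\log^2d},\qquad k=\big\lceil t^{-1}\log^2(C_2m/t)\big\rceil,\qquad\tau=(dm)^{-C_2k}.$$
Run CARVE with the following step in place of CUT. Pass to coordinates in which the uniform law $\lambda$ on $S$ is rounded. If $0\notin\mathrm{conv}X$, cut with a halfspace containing $X$ that has $0$ on its boundary. Otherwise run TEST$(X,\lambda)$, and stop if it passes.

Each cut removes at least a fraction $(dmk)^{-Ck}$ of the volume. The arguments of Appendix B therefore give coverage $1-\gamma$ and running time $(dmk)^{O(k)}\mathrm{poly}(1/\gamma)$, which is the claimed bound. It remains to bound the volume. Work in the final coordinates, and let $K=\{A\succeq0\}\supseteq X$ have order $m$. We may assume $K\neq\mathbb R^d$.

**First, we normalize $A$.** Since $0\in\mathrm{conv}X$ and $X$ affinely spans $\mathbb R^d$, there is an interior point $c$ of $K$ with $|c|\le10^{-3}$. Suppose $A(c)e=0$. The affine function $e^\top A(x)e$ is nonnegative near $c$ and zero at $c$, so it vanishes identically. Thus $A(x)e=0$ near $c$, and hence everywhere. Removing this common kernel and applying a congruence, we may write
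$$A(z)=I-M(z-c)$$
with $M$ linear. Then $K=c+\{N\le1\}$, where $N(u)=\max(0,\lambda_{\max}(M(u)))$ is a gauge.

Let $\bar z$ be the mean of $\lambda$, and put $\beta=1+\mathbb EN(z-\bar z)$. For a unit vector $e$, write $e^\top M(u)e=w\cdot u$. By (F1), $\beta\ge\mathbb E(w\cdot(z-\bar z))_+\ge|w|/9$. Hence
$$\|M(u)\|_{\rm op}\le9\beta|u|,\qquad\|M(c-\bar z)\|_{\rm op}\le\beta/50.$$

Both sides of (F3), together with the symmetry of $G$, give $\mathbb EN(\bar z-z)\le C\beta\log^2d$. So the seminorm $\|M(z-\bar z)\|_{\rm op}$ has mean at most $C\beta\log^2d$. By Borell's lemma (Borell, 1974), a seminorm of a log-concave vector exceeds $Cr$ times its mean with probability at most $2e^{-r}$. Setting $B=C_1\beta\log^2d$ and $A'=A/B$, we get
$$\Pr(\|A'(z)\|_{\rm op}>r)\le2e^{-r},\qquad\|A'\|\le\sqrt{m(d+1)}.\tag{8}$$

**Second, we use the passed test.** Let $h(y)=T_k(1-y/(4k))$, where $T_k$ is the Chebyshev polynomial. The absolute values of the coefficients of $T_k$ sum to at most $3^k$. By (8) and the choice of $\tau$, the right side of (2) for $A'$ is at least $-1$.

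We have $|h|\le1$ on $[0,8k]$, and $h(y)^2\le(y/2k)^{2k}\le e^{y/2}$ for $y>8k$. By (8), the positive eigenvalues of $A'(z)$ contribute at most $Cm$ to the left side of (2). With $Y=\max(0,-\lambda_{\min}(A'(z)))$, it follows that
$$\mathbb E\big[Y\,h(-Y)^2\big]\le Cm.$$
For $y\ge t$,
$$h(-y)^2\ge\tfrac14\big(1+\sqrt{t/2k}\big)^{2k}\ge\tfrac14e^{\sqrt{kt}}.$$
Therefore $\mathbb EY\le t+Cme^{-\sqrt{kt}}\le2t$, that is, $\mathbb E[BY]\le\varepsilon\beta/10$.

**Third, we conclude.** Since $N(z-c)\le1+BY$, we have $\beta\le2+\beta/10+\beta/50$, and so $\beta\le3$. By Markov's inequality, $N(z-c)\le1+\varepsilon$ with probability at least $1/2$. Thus half the volume of $S$ lies in $c+(1+\varepsilon)(K-c)$, which gives $\mathrm{vol}(S)\le2(1+\varepsilon)^d\mathrm{vol}(K)$. ∎

## D Applicability and discussion

### D.1 What if the polytope misses some of the data?

The proofs apply to every comparator that contains the sample. They therefore cover a fixed $K$ with $\mathcal D(K)\ge1-1/(100|X|)$, at an additional failure probability of $0.01$. They do not cover a constant fraction of outliers, which Theorem 1.2 allows for balls and ellipsoids.

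### D.2 Limitations

The exponent $14$ has not been optimized, and the algorithm is not practical. Its output is a spectrahedron of quasi-polynomial order, not a polytope with few facets. The polynomial-time question of Goyal and Rademacher is not resolved here.
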